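\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FS}{\mathcal{F}_S}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}

\title{Tolerant testing of stabilizer states via a short entropy argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that Bell difference sampling is a tolerant stabilizer tester with a polynomial gap. The proof uses the basic rules of Shannon entropy and one uncertainty relation for cosets. It assumes nothing from additive combinatorics: the case of the polynomial Freiman--Ruzsa theorem that we need is proved in full, by a condensed version of the argument of Gowers, Green, Manners \& Tao. The degree of the gap comes out as $222$, in place of the $672$ of Bao, van Dordrecht \& Helsen.
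\end{abstract}

\section{Introduction}
A tolerant stabilizer tester receives copies of an $n$-qubit pure state $\ket\psi$ and must tell whether the stabilizer fidelity
\[
\FS(\ket\psi)=\max_{\ket\phi\in\mathrm{STAB}_n}|\langle\phi|\psi\rangle|^2
\]
is at least $\epsilon_1$ or at most $\epsilon_2$. The standard test is Bell difference sampling, due to Gross, Nezami \& Walter \cite{GNW}. They analyzed it for $\epsilon_1=1$, and \cite{GIKL24} extended the analysis to $\epsilon_1$ above a fixed constant. Arunachalam \& Dutt \cite{AD} brought in additive combinatorics to reach small $\epsilon_1$. Building on their work, three groups \cite{BvDH,ABD,MT} showed that a polynomial gap between $\epsilon_1$ and $\epsilon_2$ suffices. In particular, Bao, van Dordrecht \& Helsen \cite[Theorem 1]{BvDH} proved that $O(\epsilon_1^{-12})$ rounds are enough when $\epsilon_2\le C'\epsilon_1^{672}$ for a suitable constant $C'$.

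\medskip\noindent
The purpose of this note is to give a simpler proof. It yields the following statement, which contains theirs with $C'=2^{-37}$.

\begin{theorem}\label{thm:main}
Let $\epsilon_1\in(0,1]$ and $0\le\epsilon_2\le 2^{-37}\epsilon_1^{222}$. Suppose that either (1) $\FS(\ket\psi)\ge\epsilon_1$ or (2) $\FS(\ket\psi)\le\epsilon_2$. Then $\lceil 40\,\epsilon_1^{-12}\rceil$ rounds of Bell difference sampling identify the correct case with probability greater than $2/3$.
\end{theorem}

\noindent
The simplest earlier proof that we know is that of \cite{AD} completed by \cite{ABD}, which is also the one outlined in the recent survey \cite{BCDG}. It keeps the large Pauli coefficients of $\ket\psi$ and subsamples them at random to get a nearly linear set. It then applies the Balog--Szemer\'edi--Gowers theorem and the polynomial Freiman--Ruzsa (PFR) theorem \cite{GGMT}. Finally it puts the resulting subspace in symplectic normal form and covers it by isotropic subspaces. The proof in \cite{BvDH} controls this last step with the Lov\'asz theta function. These proofs all quote PFR, as do \cite{MT} and the symplectic treatment in \cite{CBADG}.

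We work with distributions throughout. The bias of the test is the normalizing constant of a distribution on triples $(A,B,C)$ with $A+B+C=0$, and taking logarithms shows at once that their pairwise mutual informations are small. It follows that $B$, conditioned on $A$, has small entropic doubling (Lemma~\ref{lem:triple}), so it is close to a subspace (Theorem~\ref{thm:pfr}). One inequality, valid for every coset of every subspace, turns this into stabilizer fidelity (Lemma~\ref{lem:coset}). No thresholding, subsampling, padding, normal form or covering is involved. Theorem~\ref{thm:pfr} is an entropic form of PFR, and we prove it in Appendix~\ref{app:pfr} with a second use of Lemma~\ref{lem:triple}.

\medskip\noindent
\textbf{Remark:} Theorem~\ref{thm:pfr} and the strategy of its proof belong to Gowers, Green, Manners \& Tao \cite{GGMT}: minimize a penalized doubling, compare with sums and fibres, and finish with three variables that add up to zero. See also \cite{Liao,ADGG}, where the last competitor is viewed as a sum of fibres. Our change is to minimize over \emph{one variable with side information}, where they use a pair of variables. The argument then becomes symmetric. It needs three families of competitors instead of five, one mutual information estimate instead of two, and no Ruzsa triangle inequality. Carrying side information through a doubling step is a device we borrow from polar coding \cite{Arikan} and from Geng \& Nair \cite{GN}. A form of PFR with side information was deduced from \cite{GGMT} in \cite{ASSV}.

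\section{Preliminaries}
This section fixes notation and collects standard facts about entropy, Weyl operators and the test.

\subsection{Entropic notions}
\textbf{Notation:} Logarithms are in base $2$. We write $H$ for Shannon entropy and $I$ for mutual information. We use the chain rule, the fact that conditioning does not increase entropy, and nonnegativity and data processing for mutual information and relative entropy. If $X,Y$ are independent random variables in a finite vector space over $\F_2$, then
\begin{equation}\label{eq:sum}
H(X+Y)-H(X)=I(Y:X+Y)\ge 0 .
\end{equation}

\begin{definition}[Entropic doubling]
We set $d(X)=H(X+X')-H(X)$, where $X'$ is an independent copy of $X$.
\end{definition}

\begin{fact}\label{fact:zero}
If $d(X)=0$, then $X$ is uniform on a coset of a subspace.
\end{fact}
\begin{proof}
By \eqref{eq:sum}, $X+X'$ is independent of $X'$, so $X+x$ has the same law for every $x$ in the support of $X$. Let $V$ be spanned by the sums of two points of the support. The law of $X$ is then invariant under translation by $V$, and it is supported on one coset of $V$.
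\end{proof}

\subsection{Weyl operators and distributions}
For $x=(a,b)\in\F_2^{2n}$, let $W_x=\bigotimes_{j=1}^n i^{a_jb_j}\sigma_X^{a_j}\sigma_Z^{b_j}$. These operators are Hermitian and unitary, and the $2^{-n/2}W_x$ form an orthonormal basis of the matrices. The product $W_xW_y$ equals $W_{x+y}$ up to a phase, and
\[
W_xW_y=(-1)^{[x,y]}W_yW_x,\qquad [(a,b),(a',b')]=a\cdot b'+a'\cdot b .
\]
A subspace is \emph{isotropic} if $[\cdot,\cdot]$ vanishes on it, and \emph{Lagrangian} if it also has dimension $n$. Stabilizer states are the joint eigenvectors of $\{W_x\}_{x\in L}$ for Lagrangian $L$, and their projectors have the form $2^{-n}\sum_{x\in L}\pm W_x$. We use the following textbook description of a stabilizer code.

\begin{fact}\label{fact:code}
Let $V_0$ be isotropic, and let $\{\Pi_s\}$ be the projectors onto the joint eigenspaces of $\{W_x\}_{x\in V_0}$. Each eigenspace has an orthonormal basis of $2^n/|V_0|$ stabilizer states. Moreover, $\sum_{x\in V_0}W_x\rho W_x=|V_0|\sum_s\Pi_s\rho\Pi_s$ for every matrix $\rho$.
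\end{fact}

\noindent
The basis is found by extending $V_0$ to a Lagrangian, and the identity is orthogonality of the characters of $V_0$.

\begin{definition}[Characteristic distribution]
For a pure state $\psi=\ket\psi\bra\psi$, we set $p(x)=2^{-n}\bra\psi W_x\ket\psi^2$. For a set $E$ we write $p(E)=\sum_{x\in E}p(x)$.
\end{definition}

\noindent
Clearly $0\le p(x)\le2^{-n}$. Expanding $\psi$ and $W_y\psi W_y$ in the Weyl basis gives
\begin{equation}\label{eq:fourier}
\sum_x(-1)^{[x,y]}p(x)=\Tr(\psi W_y\psi W_y)=\bra\psi W_y\ket\psi^2 .
\end{equation}
The case $y=0$ shows that $p$ is a probability distribution.

\subsection{Bell difference sampling}
One round of the test uses six copies of $\ket\psi$.
\begin{enumerate}
\item Measure two pairs of copies in the Bell basis, and let $a\in\F_2^{2n}$ be the sum of the two outcomes.
\item Measure $W_a$ on each remaining copy, and output the product of the two signs.
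\end{enumerate}
The first step returns $a$ with probability $\sum_b p(b)p(a+b)$ \cite[Section 3]{GNW}. The output therefore has mean
\begin{equation}\label{eq:gamma}
\gamma=2^n\sum_{a+b+c=0}p(a)p(b)p(c),
\end{equation}
which is positive since $p(0)>0$. One direction of the comparison between $\gamma$ and $\FS$ is easy.

\begin{fact}[\cite{GIKL23}]\label{fact:upper}
$\FS(\ket\psi)\le\gamma^{1/6}$.
\end{fact}
\begin{proof}
Fourier inversion and \eqref{eq:fourier} give $\gamma=2^{-n}\sum_y\bra\psi W_y\ket\psi^6$. For some Lagrangian $L$ we have $\FS(\ket\psi)=2^{-n}\sum_{y\in L}\pm\bra\psi W_y\ket\psi$. By Jensen's inequality, the sixth power of this average is at most $\gamma$.
\end{proof}

\section{An uncertainty relation for cosets}
A coset that is heavy for its size already certifies stabilizer fidelity, whether or not its Weyl operators commute.

\begin{lemma}\label{lem:coset}
For every subspace $V\subseteq\F_2^{2n}$ and every $y\in\F_2^{2n}$,
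\[
p(y+V)^2\le 2^{-n}|V|\,\FS(\ket\psi).
\]
\end{lemma}
\begin{proof}
Let $M=\sum_{x\in V}W_x\psi W_x$. Then $2^np(y+V)=\bra\psi W_yMW_y\ket\psi\le\|M\|$, so it suffices to show that $\|M\|^2\le2^n|V|\,\FS(\ket\psi)$.

Let $V_0$ be maximal among the isotropic subspaces of $V$, and let $u$ run over representatives of $V/V_0$. By Fact~\ref{fact:code},
\[
M=|V_0|\sum_{u,s}\ket{v_{u,s}}\bra{v_{u,s}},\qquad \ket{v_{u,s}}=W_u\Pi_s\ket\psi .
\]
We group this sum in two ways.

For fixed $u$, the vectors $\ket{v_{u,s}}$ are orthogonal. Their squared norms are at most $2^n\FS(\ket\psi)/|V_0|$, as we see by expanding $\Pi_s\ket\psi$ in a basis of stabilizer states. There are $|V|/|V_0|$ values of $u$, so
\begin{equation}\label{eq:rows}
\|M\|\le \frac{2^n|V|}{|V_0|}\,\FS(\ket\psi).
\end{equation}

For fixed $s$, the vectors $\ket{v_{u,s}}$ are again orthogonal. Indeed, if $u\ne u'$, then maximality gives an $x\in V_0$ with $[x,u+u']=1$, and $\ket{v_{u,s}},\ket{v_{u',s}}$ lie in opposite eigenspaces of $W_x$. Hence
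\begin{equation}\label{eq:cols}
\|M\|\le|V_0|\sum_s\|\Pi_s\ket\psi\|^2=|V_0| .
\end{equation}
Multiplying \eqref{eq:rows} and \eqref{eq:cols} finishes the proof.
\end{proof}

\noindent
On its own, \eqref{eq:cols} gives $\sum_{x\in V}\bra\psi W_x\ket\psi^2\le|V_0|$. This is the bound obtained in \cite{BvDH} from the Lov\'asz theta function, and in \cite[Fact 2.5]{ABD} from a Pauli twirl in normal form.

\section{A tolerant testing algorithm}
The rest of the argument is classical. We first show that a zero-sum triple with small mutual informations yields variables of small doubling. This is a symmetric variant of the entropic Balog--Szemer\'edi--Gowers lemma of \cite{Tao} and \cite[Lemma A.2]{GGMT}.

\begin{lemma}\label{lem:triple}
Let $A,B,C$ be random variables in a finite vector space over $\F_2$ with $A+B+C=0$. Let $B_a$ denote $B$ conditioned on $A=a$. Then
\[
\E_{a\sim A}\,d(B_a)\le I(A:B)+I(B:C)+I(C:A).
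\]
\end{lemma}
\begin{proof}
Any two of $A,B,C$ determine the third, so all three pairs have the same joint entropy $J$. Let $(B',C')$ be a copy of $(B,C)$ that is conditionally independent of it given $A$. Then $H(B,B',C,C')=H(A,B,B')=2J-H(A)$. The variable $B+B'=C+C'$ is a function of $(B,B')$ and also a function of $(C,C')$. Hence
\[
H(B+B'\mid A)\le H(B+B')\le I(B,B':C,C')\le 2H(B)+2H(C)-2J+H(A).
\]
Subtract $H(B\mid A)=J-H(A)$. The left side becomes $\E_a\, d(B_a)$. The right side becomes $2H(A)+2H(B)+2H(C)-3J$, which is the sum of the three mutual informations.
\end{proof}

Next, a variable of small doubling is close to a subspace.

\begin{theorem}[Entropic PFR]\label{thm:pfr}
For every random variable $P$ in a finite vector space over $\F_2$, there is a subspace $V$ such that
\[
2H(P\bmod V)+\dim V\le H(P)+12\,d(P).
\]
\end{theorem}

\noindent
This is the case of two identically distributed variables in \cite[Theorem 1.8]{GGMT}. Appendix~\ref{app:pfr} contains a complete proof. Together with Lemma~\ref{lem:coset}, it gives a bound on the fidelity in which no subspace appears.

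\begin{corollary}\label{cor:fidelity}
For every random variable $P$ with values in the support of $p$,
\[
\log\frac1{\FS(\ket\psi)}\le 12\,d(P)+2\,\E\log\frac1{p(P)}-H(P)-n .
\]
\end{corollary}
\begin{proof}
Take $V$ from Theorem~\ref{thm:pfr}. Applying Lemma~\ref{lem:coset} to the random coset $P+V$ and averaging gives
\[
\log\frac1{\FS(\ket\psi)}\le 2\,\E\log\frac1{p(P+V)}+\dim V-n .
\]
Reducing modulo $V$ does not increase the relative entropy of the law of $P$ with respect to $p$. That is,
\[
\E\log\frac1{p(P+V)}-H(P\bmod V)\le\E\log\frac1{p(P)}-H(P).
\]
Substitute this into the previous inequality and use the bound on $2H(P\bmod V)+\dim V$.
\end{proof}

It remains to choose $P$, and formula \eqref{eq:gamma} supplies the choice.

\begin{theorem}\label{thm:sandwich}
Every pure state satisfies $\gamma^{37}\le\FS(\ket\psi)\le\gamma^{1/6}$.
\end{theorem}
\begin{proof}
In view of Fact~\ref{fact:upper}, only the lower bound is left. By \eqref{eq:gamma}, the weights $2^np(a)p(b)p(c)/\gamma$ on $\{a+b+c=0\}$ define a random triple $(A,B,C)$. Its law is invariant under permutations. Put
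\[
\lambda=\log\frac1\gamma,\qquad h=H(A),\qquad \ell=\E\log\frac1{p(A)} .
\]
We have $\ell\ge n$ because $p\le2^{-n}$, and $\ell\ge h$ because relative entropy is nonnegative. Averaging the logarithm of the weights gives $H(A,B)=3\ell-n-\lambda$. Therefore
\begin{align*}
I(A:B)&=\lambda-2(\ell-h)-(\ell-n)\le\lambda,\\
2\ell-H(B\mid A)-n&=\lambda-(\ell-h)\le\lambda .
\end{align*}
By the first line, symmetry and Lemma~\ref{lem:triple}, we have $\E_a\,d(B_a)\le3\lambda$. Apply Corollary~\ref{cor:fidelity} to $P=B_a$ and average over $a\sim A$:
\[
\log\frac1{\FS(\ket\psi)}\le 36\lambda+2\ell-H(B\mid A)-n\le37\lambda .\qedhere
\]
\end{proof}

The tester now only has to estimate $\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:sandwich}, we have $\gamma\ge\epsilon_1^6$ in case (1), and $\gamma\le\epsilon_2^{1/37}\le\epsilon_1^6/2$ in case (2). Run $m=\lceil40\,\epsilon_1^{-12}\rceil$ rounds, and answer (1) exactly when the average output is at least $\frac34\epsilon_1^6$. The outputs are independent signs with mean $\gamma$. In either case, an error requires their average to deviate from $\gamma$ by at least $\epsilon_1^6/4$ in one fixed direction. By Hoeffding's inequality, this has probability at most $\exp(-m\epsilon_1^{12}/32)\le e^{-5/4}<1/3$.
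\end{proof}

\appendix
\section{Proof of Theorem~\ref{thm:pfr}}\label{app:pfr}
Fix $P$, with values in a finite vector space $G$ over $\F_2$. A \emph{source} $\bX=(X\mid Z)$ is a random variable $X$ in $G$ together with a jointly distributed variable $Z$, its side information. We allow $Z$ to take infinitely many values. It only ever appears in the conditioning, so the rules of entropy can be applied for each value of $Z$ and then averaged. Below, $(X_i,Z_i)$ are independent copies of $(X,Z)$, and $P$ is independent of all of these. Define the doubling, the cost and the potential of a source by
\begin{align*}
k(\bX)&=H(X_1+X_2\mid Z_1,Z_2)-H(X\mid Z),\\
r(\bX)&=2H(X+P\mid Z)-H(X\mid Z),\\
\tau(\bX)&=r(\bX)+10\,k(\bX).
\end{align*}
By \eqref{eq:sum}, $k(\bX)\ge0$. A plain random variable $X$ is a source with constant $Z$, and then $k(X)=d(X)$. We show that a minimizer of $\tau$ has no doubling, and read off the subspace from it.

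\subsection{Sums and fibres}
From a source $\bX$ we form two new ones,
\[
\bX^+=(X_1+X_2\mid Z_1,Z_2),\qquad \bX^-=(X_1\mid X_1+X_2,Z_1,Z_2).
\]
Write $h=H(X\mid Z)$ and $k=k(\bX)$. The conditional entropy of $\bX^+$ is $h+k$ by definition. By the chain rule, that of $\bX^-$ is $2h-(h+k)=h-k$.

\begin{lemma}\label{lem:cost}
Every source satisfies $r(\bX^\pm)\le r(\bX)+k(\bX)$.
\end{lemma}
\begin{proof}
Extra conditioning does not increase entropy, so $r(\bX^-)\le2H(X+P\mid Z)-(h-k)=r(\bX)+k$. For $\bX^+$, \eqref{eq:sum} and data processing give the Kaimanovich--Vershik inequality
\begin{align*}
H(X_1+X_2+P\mid Z_1,Z_2)-H(X+P\mid Z)&=I(X_2:X_1+X_2+P\mid Z_1,Z_2)\\
&\le I(X_2:X_1+X_2\mid Z_1,Z_2)=k .
\end{align*}
Hence $r(\bX^+)\le2H(X+P\mid Z)+2k-(h+k)=r(\bX)+k$.
\end{proof}

\begin{lemma}\label{lem:min}
If $\bX$ minimizes $\tau$ among all sources, then $k(\bX)=0$.
\end{lemma}
\begin{proof}
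Write $r=r(\bX)$, with $h$ and $k$ as above. Take four copies of $\bX$, put $\bZ=(Z_1,\dots,Z_4)$, and let
\[
A=X_1+X_2,\quad B=X_1+X_3,\quad C=X_2+X_3,\quad S=X_1+X_2+X_3+X_4,\quad T=(S,\bZ).
\]
Since the characteristic is $2$, we have $A+B+C=0$. Permuting the first three copies permutes $A,B,C$ in every possible way, and does not change the information in $T$. So $H(A\mid T)=H(B\mid T)$, and the three pairwise mutual informations of $A,B,C$ given $T$ have a common value $\delta\ge0$.

The pair $(A,S)$ carries the same information as $(X_1+X_2,\,X_3+X_4)$. This has two consequences. First, $H(S\mid\bZ)+H(A\mid T)=H(A,S\mid\bZ)=2(h+k)$. Second, the source $(\bX^-)^+$ is $(B\mid A,T)$. Therefore
\begin{align*}
k(\bX^+)&=H(S\mid\bZ)-(h+k)=h+k-H(B\mid T),\\
k(\bX^-)&=H(B\mid A,T)-(h-k),
\end{align*}
and adding these gives
\begin{equation}\label{eq:fibring}
k(\bX^+)+k(\bX^-)=2k-\delta .
\end{equation}
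By minimality, Lemma~\ref{lem:cost} and \eqref{eq:fibring},
\[
2(r+10k)\le\tau(\bX^+)+\tau(\bX^-)\le2(r+k)+10(2k-\delta).
\]
Thus $\delta\le k/5$.

Now let $B_{a,t}$ be $B$ conditioned on $(A,T)=(a,t)$, regarded as a source with no side information. We average over $(a,t)\sim(A,T)$. Lemma~\ref{lem:triple}, applied for each value of $T$, gives
\[
\E\,d(B_{a,t})\le3\delta\le 3k/5 .
\]
Two applications of Lemma~\ref{lem:cost}, and the bound $k(\bX^-)\le2k$ from \eqref{eq:fibring}, give
\[
\E\,r(B_{a,t})=r\big((\bX^-)^+\big)\le r+k+k(\bX^-)\le r+3k .
\]
Using minimality once more,
\[
r+10k\le\E\,\tau(B_{a,t})\le (r+3k)+6k=r+9k .
\]
Hence $k=0$.
\end{proof}

\subsection{Obtaining the subspace}
\begin{proof}[Proof of Theorem~\ref{thm:pfr}]
Let $\Delta$ be the simplex of probability distributions on $G$. Given a source, the conditional law of $X$ given $Z$ is a random point of $\Delta$, and we call its distribution $\pi$. Every Borel probability measure $\pi$ on $\Delta$ arises in this way: draw $Z$ from $\pi$, and then draw $X$ from $Z$. Writing $*$ for convolution, we have
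\[
r(\bX)=\int r(\mu)\,\mathrm{d}\pi(\mu),\qquad
k(\bX)=\iint\big(H(\mu*\nu)-H(\mu)\big)\,\mathrm{d}\pi(\mu)\,\mathrm{d}\pi(\nu).
\]
Both integrands are continuous, and the probability measures on $\Delta$ form a weakly compact set. So $\tau$ has a minimizer $\bX$, and $k(\bX)=0$ by Lemma~\ref{lem:min}. Comparing $\bX$ with an independent copy $P'$ of $P$ gives
\[
r(\bX)=\tau(\bX)\le\tau(P')=H(P)+12\,d(P).
\]

Choose $\mu$ in the support of the minimizing measure $\pi$ with $r(\mu)\le r(\bX)$. The integrand of $k(\bX)$ is continuous and nonnegative and has integral zero, so it vanishes at $(\mu,\mu)$. Thus $d(\mu)=0$, and by Fact~\ref{fact:zero}, $\mu$ is uniform on a coset of some subspace $V$. If $U\sim\mu$ is independent of $P$, then $H(U)=\dim V$ and $H(U+P)=H(P\bmod V)+\dim V$. We conclude that
\[
2H(P\bmod V)+\dim V=r(\mu)\le H(P)+12\,d(P).\qedhere
\]
\end{proof}

\end{document}
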